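# Width-Adaptive Matrix AdaGrad: Row-wise Regret Bounds with the Optimal Constant and the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

On a convex set of $m\times n$ matrices, Row-wise Matrix AdaGrad has regret at most $\sqrt2\,\mathcal D\sum_i s_i$. Here $\mathcal D$ is the largest row diameter and $s_i$ is the root-sum-square gradient norm of row $i$. We improve this guarantee in two respects. First, the best possible constant is $\pi/(2\sqrt2)\approx1.111$, and we characterize the optimal coefficient of each $s_i$ on every domain. Second, when the constraints couple the rows, the bound can exceed the unavoidable term $W(s)=\max_{X,Y}\sum_i s_i\|X_i-Y_i\|$ by a factor of order $m$. We show that regret $O(m^{1/3}\log^{2/3}(em))\,W(s)$ is achievable on every domain, and that the exponent $1/3$ is optimal. One deterministic learner obtains both improvements, with an arbitrarily small loss in the first constant. It needs no knowledge of the horizon or the gradient sizes.

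## 1 Introduction

Adaptive subgradient methods choose their step sizes from the gradients they have seen. Their theory goes back to AdaGrad (Duchi et al., 2011; McMahan & Streeter, 2010), whose guarantee holds on any bounded convex domain, at every horizon, and without a prior bound on the gradients. Recent work extends such guarantees to methods that respect the matrix shape of the parameters (Xie et al., 2025; Jiang et al., 2026).

Zhang, Yu and Zhao (2026) study the method that keeps one scaling factor per row. Write $G_{t,i}$ for row $i$ of the $t$-th subgradient and $\mathcal D$ for the diameter of the domain $\mathcal X$ in the largest-row norm. For a sufficiently small stabilizer, their Theorem 1 gives

$$R(T)\le\sqrt2\,\mathcal D\sum_{i=1}^m s_{T,i},\qquad s_{T,i}=\Big(\sum_{t\le T}\|G_{t,i}\|^2\Big)^{1/2}.\tag{1}$$

Two questions remain. One is whether $\sqrt2$, inherited from AdaGrad, is the right constant. The other concerns the sum over rows, which charges every row its full diameter even if the rows cannot all be extreme at once. The quantity that accounts for this coupling is the *row-wise width*

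$$W(v)=\max_{X,Y\in\mathcal X}\sum_{i=1}^m v_i\|X_i-Y_i\|,\qquad v\in\mathbb R_+^m.$$

No bound that depends only on $s_T$ can be smaller than $W(s_T)/2$. Bound (1) can be larger than this by a factor of order $m$. A suitably rescaled Euclidean method reduces the factor to $O(\sqrt m)$, and we know of no earlier result that does better on all domains.

We answer the first question exactly and the second up to a logarithmic factor. Let $b_{T,i}=\max_{t\le T}\|G_{t,i}\|$ and $\Lambda=\ln(em)$. For every domain and every $\varepsilon\in(0,1]$, Theorem 2 gives a learner with

$$R(T)\le\min\Big\{(1+\varepsilon)\frac{\pi}{2\sqrt2}\,\mathcal D\sum_i s_{T,i},\ \ \frac{900}{\varepsilon}\Big(\sqrt\Lambda\,W(s_T)+(m\Lambda^2)^{1/3}\,W(b_T)\Big)\Big\}.$$

With $\varepsilon=0.1$, the first entry replaces $\sqrt2$ by $1.23$ on every sequence. The second entry can be smaller than (1) by a factor of order $m/\sqrt{\log m}$. The constant $\pi/(2\sqrt2)$, the order $\sqrt{\log m}$ of the leading width term, and the exponent $1/3$ are all optimal.

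The constant comes from a non-quadratic proximal function built from the largest variance a distribution on the domain can have. The width bound rests on a new martingale lemma. If an adapted sequence of subsets of $[m]$ hits each member of a set family at most $k$ times, then its accumulated conditional hitting probabilities are $O(k\log(2mk))$ in expectation, uniformly over the family. The size of the family plays no role.

In summary, we determine how far a guarantee of type (1) can be improved under the same assumptions. The results concern achievable regret. One component of the learner comes from a minimax argument, and we do not claim computational efficiency.

## 2 Row-wise Geometry and Admissible Proximal Functions

Throughout, $\mathcal X\subset\mathbb R^{m\times n}$ is nonempty, compact and convex. We write $X_i$ for row $i$ of $X$, $\|\cdot\|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product. Row $i$ ranges over $K_i=\{X_i:X\in\mathcal X\}$, whose diameter is $D_i$. Thus $\mathcal D=\max_iD_i$. The width $W$ is monotone, subadditive and positively homogeneous, and $\max_iD_iv_i\le W(v)\le\sum_iD_iv_i$.

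### 2.1 Admissible Proximal Functions

We replace strong convexity by a condition suited to the recursion $s_t^2=s_{t-1}^2+\|G_t\|^2$ for a single row.

**Definition 1.** Let $K\subset\mathbb R^n$ be compact and convex. Let $\phi:K\to[0,\infty)$ be bounded, convex and lower semicontinuous, extended by $+\infty$ outside $K$. We call $\phi$ *admissible* if, for all $u,w\in K$ and $p\in\partial\phi(w)$,

$$\big(\phi(w)+\langle p,u-w\rangle\big)_+^2+\|u-w\|^2\le\phi(u)^2.\tag{2}$$

Set $\kappa(K)=\inf\{\sup_K\phi:\phi\text{ admissible}\}$.

Subgradients exist on the relative interior of $K$, which is dense in $K$. Every admissible function therefore satisfies

$$\|u-w\|\le\phi(u)\qquad\text{for all }u,w\in K.\tag{3}$$

### 2.2 A Proximal Function Built from Variance

**Proposition 1.** *If $K$ has diameter $D$, then $\kappa(K)\le\frac{\pi}{2\sqrt2}D$.*

*Proof.* The case $D=0$ is trivial, so by scaling assume $D=\sqrt2$. For $x\in K$ define

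$$q(x)=1-\max\{\mathbb E\|Y-x\|^2:\ Y\text{ a random point of }K,\ \mathbb EY=x\}.$$

The function $q(x)-\|x\|^2=1-\max\mathbb E\|Y\|^2$ is convex, because distributions can be mixed. It is lower semicontinuous, because the probability measures on $K$ are weakly compact.

If $Y,Y'$ are independent maximizers for $u,w$, then

$$2\ge\mathbb E\|Y-Y'\|^2=(1-q(u))+(1-q(w))+\|u-w\|^2.$$

Hence

$$\|u-w\|^2\le q(u)+q(w),\tag{4}$$

and in particular $0\le q\le1$.

For $z\in[0,1]$ let

$$\chi(z)=\sqrt{1-z}+\sqrt z\arcsin\sqrt z.$$

Its derivative $\chi'(z)=\arcsin(\sqrt z)/(2\sqrt z)$ increases continuously from $1/2$ to $\pi/4$. Thus $\chi$ is increasing and convex, and

$$\chi(z)^2\ge(1+z/2)^2\ge1+z,\qquad\chi(z)-2z\chi'(z)=\sqrt{1-z}.\tag{5}$$

Take $\phi=\chi\circ q$. It is convex, lower semicontinuous, and bounded by $\chi(1)=\pi/2$.

To check (2), put $a=q(u)$, $b=q(w)$ and $h=\|u-w\|$. For $\theta\in(0,1)$,

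$$q(w+\theta(u-w))\le b+\theta(a-b)-\theta(1-\theta)h^2.$$

Apply $\chi$, use the subgradient inequality, and let $\theta\downarrow0$. This gives

$$\phi(w)+\langle p,u-w\rangle\le\chi(b)+\chi'(b)(a-b-h^2).$$

The left side of (2) is therefore at most $\Gamma(h^2)$, where

$$\Gamma(y)=y+\big(\chi(b)+\chi'(b)(a-b-y)\big)_+^2.$$

The function $\Gamma$ is convex, and $0\le h^2\le a+b$ by (4), so it suffices to check the endpoints. Convexity of $\chi$ gives $\Gamma(0)\le\chi(a)^2$. By (5),

$$\Gamma(a+b)=a+b+(1-b)=1+a\le\chi(a)^2.\qquad\square$$

## 3 Online Learning for Matrices with Admissible Proximal Functions

### 3.1 Online Convex Optimization with Row-wise Statistics

In round $t$ the learner plays $X_t\in\mathcal X$, incurs a convex loss $f_t(X_t)$, and receives $G_t\in\partial f_t(X_t)$. Its regret satisfies

$$R(T)=\sum_{t\le T}f_t(X_t)-\min_{U\in\mathcal X}\sum_{t\le T}f_t(U)\le\max_{U\in\mathcal X}R_T(U),\qquad R_T(U)=\sum_{t\le T}\langle G_t,X_t-U\rangle,$$

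with equality for linear losses. Put $g_{t,i}=\|G_{t,i}\|$, and define $s_t,b_t\in\mathbb R^m_+$ as in the introduction, with $s_0=b_0=0$. Round $t$ adds at most $W(g_t)$ to $R_t(U)$.

A *learner* is a map from finite gradient sequences to $\mathcal X$. The learners form a convex set that is compact in the product topology. For a fixed sequence and comparator, $R_T(U)$ is continuous and affine in the learner. Our lower bounds use linear losses, so they also cover the expected regret of randomized learners: replace each play by its mean.

The width is a lower bound on every domain. Given $v$, let $X,Y$ attain $W(v)$, and choose $G$ with $\|G_i\|=v_i$ and $\langle G,X-Y\rangle=W(v)$. The one-round regrets against $G$ and $-G$ sum to at least $W(v)$. One of them is therefore at least $W(v)/2$.

### 3.2 Optimal Row-wise Coefficients

Fix admissible functions $\phi_i$ on $K_i$, and define

$$\Psi_t(X)=\sum_i s_{t,i}\,\phi_i(X_i),\qquad e_t=\sup_{U\in\mathcal X}\big(R_t(U)-\Psi_t(U)\big).$$

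Thus $e_0=0$. A *leader step* plays

$$X_t\in\operatorname*{argmin}_{X\in\mathcal X}\Big\{\sum_{k<t}\langle G_k,X\rangle+\Psi_{t-1}(X)\Big\}.\tag{6}$$

**Lemma 1.** *If round $t$ is a leader step, then $e_t\le e_{t-1}$, however the earlier rounds were played.*

*Proof.* The relative interior of $\mathcal X$ projects into that of each $K_i$, so the subdifferential sum rule applies to (6) (Rockafellar, 1970, Theorems 6.6, 23.8 and 23.9). For the rows with $s_{t-1,i}>0$ it yields $p_i\in\partial\phi_i(X_{t,i})$ such that

$$\sum_{k<t}\langle G_k,X_t-U\rangle\le\sum_i s_{t-1,i}\langle p_i,U_i-X_{t,i}\rangle\qquad(U\in\mathcal X).$$

Set $p_i=0$ for the other rows. The left side equals $R_{t-1}(U)-R_{t-1}(X_t)$, and $R_{t-1}(X_t)\le e_{t-1}+\Psi_{t-1}(X_t)$. Hence

$$R_t(U)\le e_{t-1}+\sum_i\Big[s_{t-1,i}\big(\phi_i(X_{t,i})+\langle p_i,U_i-X_{t,i}\rangle\big)+g_{t,i}\|U_i-X_{t,i}\|\Big].$$

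Each bracket is at most $s_{t,i}\phi_i(U_i)$. This follows from Cauchy–Schwarz and (2) when $s_{t-1,i}>0$, and from (3) otherwise. $\square$

Taking a leader step in every round gives $R(T)\le\sum_i(\sup\phi_i)s_{T,i}$. No other method does better. Appendix A shows that if a single-row learner on $K$ guarantees $R(T)\le c\,s_T$, then some admissible function on $K$ is bounded by $c$. Gradients supported on row $i$ turn any matrix learner into a single-row learner on $K_i$.

The infimum in Definition 1 is also attained. The single-row learners with guarantee $c>\kappa(K)$ form nested, nonempty, compact sets. Some learner therefore has guarantee $\kappa(K)$, and Appendix A applies to it.

Together with Proposition 1, inequality (3), and the radius estimate in Appendix B, this proves the following.

**Theorem 1.** *Let $c\in\mathbb R_+^m$. A learner guaranteeing $R(T)\le\sum_ic_is_{T,i}$ on all sequences exists if and only if $c_i\ge\kappa(K_i)$ for every $i$. Update (6) attains all these coefficients simultaneously. If $r_i$ is the circumradius of $K_i$, then*

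$$\max\Big\{D_i,\ \frac\pi2r_i\Big\}\le\kappa(K_i)\le\frac{\pi}{2\sqrt2}D_i.$$

**Remark 1.** A regular simplex of diameter $D$ in $\mathbb R^n$ has circumradius $D\sqrt{n/(2n+2)}$. On a product of such simplices, any constant that replaces $\sqrt2$ in (1) is at least $\frac{\pi}{2\sqrt2}\sqrt{n/(n+1)}$. The best dimension-free constant is therefore exactly $\pi/(2\sqrt2)$.

## 4 Deriving Width-Adaptive Matrix AdaGrad

Theorem 1 settles bounds that are linear in $s_T$. We now turn to bounds that exploit the coupling between rows. Put

$$\Lambda=\ln(em),\qquad\tau=(m\Lambda^2)^{1/3},\qquad Q_t=\sqrt\Lambda\,W(s_t)+\tau W(b_t).$$

We have $1\le\Lambda\le\tau\le m$, and $Q_t$ is nondecreasing. All probability spaces in this section are finite. The symbols $\mathbb E_{t-1}$ and $\mathbb P_{t-1}$ denote conditioning on the first $t-1$ rounds.

### 4.1 A Uniform Bound on Conditional Hitting Probabilities

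The main difficulty comes from row gradients much larger than all their predecessors. Few of these actually occur. However, the learner must also guard against those that could have occurred, and must do so for all comparators at once. The next lemma bounds this cost.

**Lemma 2.** *Let $\mathcal A$ be a nonempty family of subsets of $[m]$, and let $k\ge1$ be an integer. Let $J_1,\dots,J_T\subseteq[m]$ be adapted random sets such that $\sum_t|J_t\cap A|\le k$ always holds for every $A\in\mathcal A$. Then*

$$\mathbb E\max_{A\in\mathcal A}\sum_{t\le T}\mathbb P_{t-1}(J_t\cap A\ne\emptyset)\le2k\ln(1+mk^2).$$

*Proof.* Discard the elements that belong to no member of $\mathcal A$. Each remaining element occurs in at most $k$ of the sets $J_t$. Rename the $j$-th occurrence of $i$ as $(i,j)$, and replace each $A$ by $A\times[k]$. The hitting events are unchanged. The sets $J_t$ are now disjoint subsets of a ground set of size at most $mk$.

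Let $F_t=J_1\cup\dots\cup J_t$. Let $\mathcal B_t$ consist of the sets $B$ such that

1. $B$ is contained in some member of $\mathcal A$;
2. $B\cap F_t=\emptyset$;
3. $|(B\cup F_t)\cap A|\le k$ for every $A\in\mathcal A$.

Then $\emptyset\in\mathcal B_t\subseteq\mathcal B_{t-1}$, and every $B\in\mathcal B_t$ has at most $k$ elements.

Write $p_t(A)=\mathbb P_{t-1}(J_t\cap A\ne\emptyset)$ and $y_t=p_1+\dots+p_t$. Define

$$w_t(B)=k^{|B|}\max_{A\in\mathcal A,\ A\supseteq B}e^{y_t(A)/2},\qquad\Phi_t=\sum_{B\in\mathcal B_t}w_t(B).$$

Let $A_t(B)$ be a maximizer, with ties broken by a fixed order. Both $w_t(B)$ and $A_t(B)$ are determined by the first $t-1$ rounds. We extend $w_t$ to families of sets by summation.

Consider the removed sets and the hit sets,

$$\mathcal R=\mathcal B_{t-1}\setminus\mathcal B_t,\qquad\mathcal H=\{B\in\mathcal B_{t-1}:J_t\cap A_t(B)\ne\emptyset\}.$$

For $B\in\mathcal H\cap\mathcal B_t$, choose $j\in J_t\cap A_t(B)$ and put $B'=B\cup\{j\}$. Condition 2 gives $j\notin B$, and disjointness gives $j\notin F_{t-1}$. Moreover, $B'\subseteq A_t(B)$ and $B'\cup F_{t-1}\subseteq B\cup F_t$. Thus $B'\in\mathcal B_{t-1}$. Since $B'$ meets $F_t$, it belongs to $\mathcal R$.

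We have $w_t(B')\ge k\,w_t(B)$, and each $B'$ arises from at most $|B'|\le k$ sets $B$. Hence $w_t(\mathcal H\cap\mathcal B_t)\le w_t(\mathcal R)$. The rest of $\mathcal H$ lies in $\mathcal R$, so $w_t(\mathcal H)\le2w_t(\mathcal R)$. Consequently,

$$\Phi_t=w_t(\mathcal B_{t-1})-w_t(\mathcal R)\le w_t(\mathcal B_{t-1})-\tfrac12w_t(\mathcal H).$$

Taking conditional expectations and using $1-x\le e^{-x}$ gives

$$\mathbb E_{t-1}\Phi_t\le\sum_{B\in\mathcal B_{t-1}}w_t(B)\,e^{-p_t(A_t(B))/2}=\sum_{B\in\mathcal B_{t-1}}k^{|B|}e^{y_{t-1}(A_t(B))/2}\le\Phi_{t-1}.$$

Finally, $\Phi_0\le\sum_{j=0}^k(mk^2)^j\le(1+mk^2)^k$, while the term $B=\emptyset$ gives $\Phi_T\ge\max_Ae^{y_T(A)/2}$. Jensen's inequality completes the proof. $\square$

For the remaining gradients we use a standard type of concentration estimate, proved in Appendix C.

**Lemma 3.** *Let $h_t\in\mathbb R^n$ be adapted, with $\|h_t\|\le1$. Then $\xi=\|\sum_t(h_t-\mathbb E_{t-1}h_t)\|-2\sum_t\|h_t\|^2$ satisfies $\mathbb Ee^{\xi/4}\le\sqrt2$.*

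### 4.2 Regret Analysis with a Known Budget

**Proposition 2.** *For every $\beta>0$ there is a learner $\mathsf A_\beta$ with $R_T(U)\le74\beta$ for all $U\in\mathcal X$ and all finite sequences with $Q_T\le\beta$.*

*Proof.* **Normalization.** Translate the domain so that $0\in\mathcal X$, and ignore rows with $D_i=0$. Let $\mathcal U$ be the convex hull of the vectors $(\|X_i\|)_i$ with $X\in\mathcal X$. Then $\langle u,v\rangle\le W(v)$ for $u\in\mathcal U$ and $v\ge0$.

Let $a\in\mathcal U$ maximize $\sum_i\ln a_i$. Its entries are positive, and first-order optimality gives $\sum_iu_i/a_i\le m$ on $\mathcal U$. Divide row $i$ of the decisions by $a_i$ and multiply row $i$ of the gradients by $a_i$. This changes neither the regret nor $Q_T$. We may thus assume

$$\sum_iv_i\le W(v)\quad(v\ge0),\qquad\sum_iu_i\le m\quad(u\in\mathcal U).\tag{7}$$

**Reduction to a random sequence.** It suffices to show that, for every finitely supported distribution on pairs (allowed sequence, comparator), some learner has expected regret at most $74\beta$. Indeed, finite-dimensional separation then gives one learner for any finite collection of pairs, and compactness gives one for all pairs.

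Fix such a distribution and pad its sequences with zeros to a common length $T$. Play a minimizer of $\langle\mathbb E_{t-1}G_t,X\rangle$ over $\mathcal X$. Then

$$\mathbb ER_T(U)\le\mathbb E\sum_t\langle\mathbb E_{t-1}G_t-G_t,\,U\rangle.\tag{8}$$

Write $u_i=\|U_i\|$, $s=s_T$ and $b=b_T$. Every outcome satisfies $W(s)\le\beta/\sqrt\Lambda$ and $W(b)\le\beta/\tau$.

Put $\lambda=\beta/(m\Lambda)$. Say that row $i$ *spikes* in round $t$ if

$$g_{t,i}>\max\{\lambda,\ 2b_{t-1,i}\},$$

and let $J_t$ be the set of these rows. Split $G_t=Z_t+H_t$, where $Z_t$ keeps the rows in $J_t$ and $H_t$ keeps the others. We bound the two contributions to (8) separately.

**The spikes.** Let $z_{t,i}=\|Z_{t,i}\|$. Successive spikes of a row more than double, so $\sum_tz_{t,i}\le2b_i$. The $j$-th spike exceeds $2^{j-1}\lambda\ge j\lambda$, so row $i$ spikes at most $b_i/\lambda$ times.

For $x\in\mathcal U$ put $A(x)=\{i:x_i>\tau\}$. Then

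$$\sum_t\langle\mathbb E_{t-1}Z_t-Z_t,U\rangle\le\sum_{t,i}u_iz_{t,i}+\tau\sum_{t,i}\mathbb E_{t-1}z_{t,i}+\sum_t\sum_{i\in A(u)}u_i\,\mathbb E_{t-1}z_{t,i}.\tag{9}$$

The first term is at most $2W(b)\le2\beta$. By (7), the second has expectation at most $2\tau\,\mathbb E\sum_ib_i\le2\beta$.

For the third term, note that every $x\in\mathcal U$ satisfies

$$\sum_t|J_t\cap A(x)|\le\frac{\langle x,b\rangle}{\tau\lambda}\le\frac{m\Lambda}{\tau^2}=\frac\tau\Lambda.$$

Lemma 2 therefore applies to the family $\{A(x):x\in\mathcal U\}$ with $k=\lfloor\tau/\Lambda\rfloor\in[1,m^{1/3}]$.

For a fixed $x\in\mathcal U$, the sum $\sum_{i\in A(x)}x_iz_{t,i}$ is at most $\beta/\tau$, and it vanishes unless $J_t$ meets $A(x)$. Thus

$$\sum_{i\in A(x)}x_i\,\mathbb E_{t-1}z_{t,i}\le\frac\beta\tau\,\mathbb P_{t-1}(J_t\cap A(x)\ne\emptyset).$$

This holds for all $x$ at every outcome, so we may evaluate it at $x=u$. By Lemma 2, the third term of (9) has expectation at most

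$$\frac\beta\tau\cdot2k\ln(1+m^{5/3})\le\frac\beta\tau\cdot\frac{2\tau}\Lambda\cdot2\Lambda=4\beta.$$

The spikes contribute at most $8\beta$ in total.

**The other gradients.** Let $M_i=\sum_t(H_{t,i}-\mathbb E_{t-1}H_{t,i})$. Call $\mu$ a *level* if $\mu=2^j\lambda\le4\beta$ for an integer $j\ge0$. There are at most $3+2\log_2m\le3m$ levels. For each row $i$ and level $\mu$, apply Lemma 3 to

$$h_t=\mu^{-1}H_{t,i}\,\mathbf 1\{2b_{t-1,i}\le\mu\},$$

which has norm at most one. Let $\xi^*$ be the maximum of zero and all the resulting variables $\xi$. Jensen's inequality gives

$$\mathbb E\xi^*\le4\ln(1+3\sqrt2\,m^2)\le8\Lambda.$$

At each outcome, let $\mu_i$ be the smallest level that is at least $\max\{\lambda,2b_i,s_i/\sqrt\Lambda\}$. It exists because this maximum is at most $2\beta$ by (7). The indicators defining $h_t$ are predictable, and at level $\mu_i$ they all equal one on this outcome. Hence

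$$\|M_i\|\le\frac{2s_i^2}{\mu_i}+\mu_i\xi^*\le2\sqrt\Lambda\,s_i+2\Big(\lambda+2b_i+\frac{s_i}{\sqrt\Lambda}\Big)\xi^*.$$

By (7) and $\tau\ge\Lambda$,

$$\sum_iu_i\Big(\lambda+2b_i+\frac{s_i}{\sqrt\Lambda}\Big)\le\frac\beta\Lambda+\frac{2\beta}\tau+\frac\beta\Lambda\le\frac{4\beta}\Lambda.$$

It follows that $\mathbb E\sum_iu_i\|M_i\|\le2\beta+64\beta$. Adding the spikes bounds (8) by $74\beta$. $\square$

### 4.3 Adapting the Budget While Keeping the Sharp Constant

Choose admissible $\phi_i$ with $\sup\phi_i=\kappa(K_i)$, and put $P_t=\sum_i\kappa(K_i)s_{t,i}$. We call on $\mathsf A_\beta$ only when its guarantee is much smaller than $P_t$.

> **Algorithm 1: Width-Adaptive Matrix AdaGrad**
>
> **Input:** domain $\mathcal X$ and $\varepsilon\in(0,1]$. Initially no phase is open.
>
> For $t=1,2,\dots$:
> 1. If no phase is open and $0<Q_{t-1}\le\varepsilon P_{t-1}/300$, open a phase with budget $\beta=2Q_{t-1}$ and start a fresh copy of $\mathsf A_\beta$.
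> 2. If a phase is open, play the prediction of $\mathsf A_\beta$. Otherwise take the leader step (6), using all past gradients.
> 3. Receive $G_t$, pass it to $\mathsf A_\beta$ if a phase is open, and update $s_t,b_t,P_t,Q_t$.
> 4. If a phase is open and $Q_t>\beta$, close it.

Consider a phase with budget $\beta$. Its rounds other than the closing round form a sequence covered by Proposition 2. They add at most $74\beta$ to $R_t(U)$. Since $\Psi_t$ is nondecreasing in $t$, they also add at most $74\beta$ to $e_t$.

In a closing round $t$, write $g_{t,i}\le(s_{t,i}-s_{t-1,i})+s_{t-1,i}$ and apply (3). This gives

$$\langle G_t,X_t-U\rangle\le\Psi_t(U)-\Psi_{t-1}(U)+W(s_{t-1}),$$

and $W(s_{t-1})\le Q_{t-1}\le\beta$. A phase therefore raises $e_t$ by at most $75\beta$.

Successive budgets more than double, and each is at most $2\min\{Q_T,\varepsilon P_T/300\}$. Their sum is at most $4\min\{Q_T,\varepsilon P_T/300\}$. By Lemma 1, leader steps do not raise $e_t$. Thus $e_T\le\varepsilon P_T$, and for every $T$,

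$$R_T(U)\le(1+\varepsilon)P_T.\tag{10}$$

For the width bound, let $r\le T$ be the last leader step. It exists because round 1 is one. No phase was opened in round $r$, and $Q_{r-1}=0$ implies $P_{r-1}=0$. Hence $P_{r-1}\le300Q_T/\varepsilon$. We split the regret into four parts.

- By (10), the rounds before $r$ contribute at most $600Q_T/\varepsilon$.
- Round $r$ contributes at most $W(g_r)\le Q_T$.
- The later non-closing rounds contribute at most $74\cdot4Q_T=296Q_T$.
- Each later closing round $t$ contributes at most $Q_t$. These values more than double from one phase to the next, so they sum to at most $2Q_T$.

The total is at most $900Q_T/\varepsilon$. We have proved the main result.

**Theorem 2.** *For every nonempty compact convex $\mathcal X\subset\mathbb R^{m\times n}$, every $\varepsilon\in(0,1]$, every sequence of convex losses, and every $T$, Algorithm 1 satisfies*

$$R(T)\le\min\Big\{(1+\varepsilon)\sum_{i=1}^m\kappa(K_i)\,s_{T,i},\ \ \frac{900}\varepsilon\Big(\sqrt\Lambda\,W(s_T)+(m\Lambda^2)^{1/3}\,W(b_T)\Big)\Big\},$$

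*where $\Lambda=\ln(em)$ and $\kappa(K_i)\le\frac\pi{2\sqrt2}D_i$. Since $b_T\le s_T$, in particular*

$$R(T)\le\frac{1800}{\varepsilon}\,(m\Lambda^2)^{1/3}\,W(s_T).$$

**Remark 2.** Take $\mathcal X=\{X:\sum_i\|X_i\|\le1\}$, for which $W(v)=2\max_iv_i$, and let all gradient rows have norm one. Bound (1) equals $2\sqrt2\,m\sqrt T$. With the best diagonal row metric in hindsight, the usual quadratic bound is still of order $\sqrt{mT}$. For fixed $\varepsilon$, Theorem 2 gives $O(\sqrt{T\Lambda}+(m\Lambda^2)^{1/3})$. Specialized mirror maps already handle this particular domain, whereas Theorem 2 applies to every domain.

**Remark 3.** The order $\sqrt{\log m}$ of the leading width term is necessary. On the probability simplex in $\mathbb R^{m\times1}$, $m\ge2$, independent random signs give $W(s_T)=2\sqrt T$ and $W(b_T)=2$. For large $T$ they force regret $\Omega(\sqrt{T\log m})$ (Cesa-Bianchi & Lugosi, 2006, Theorem 3.7).

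### 4.4 The Exponent 1/3 Is Optimal: A Tree Example

Let $L=\lfloor m^{1/3}\rfloor$. We use only the first column and $L^3$ rows, indexed by $[L]^3$. For $d\in[L]$, assign to each sign string $\nu$ of length $d-1$ the block

$$I_\nu=\{(d,j,c_{\nu,j}):j\in[L]\},$$

where the $c_{\nu,j}$ are independent and uniform in $[L]$. For $\omega\in\{+,-\}^L$, write $\omega_{<d}$ for its first $d-1$ signs and put

$$A(\omega)=\bigcup_{d:\,\omega_d=+}I_{\omega_{<d}},\qquad F(\omega)=\bigcup_{d:\,\omega_d=-}I_{\omega_{<d}}.$$

We first bound $|A(\omega')\cap F(\omega)|$. Blocks with different values of $d$ are disjoint. Positions before the first disagreement of $\omega$ and $\omega'$ contribute nothing, and that position contributes at most $L$.

The later positions contribute at most a sum $Y$ of no more than $L^2$ independent Bernoulli$(1/L)$ variables. Since $\mathbb E2^Y\le e^L$, we have $\mathbb P(Y\ge4L)\le(e/16)^L$. There are $4^L$ pairs of strings and $(e/4)^L<1$. We can therefore fix the blocks so that

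$$|A(\omega')\cap F(\omega)|\le5L\qquad\text{for all }\omega,\omega'.\tag{11}$$

Let $\mathcal X$ be the convex hull of the indicator vectors $\mathbf 1_{A(\omega)}$. Its points are nonnegative, so $W(v)\le2\max_\omega\sum_{i\in A(\omega)}v_i$.

The adversary builds $\omega$ in $L$ stages, each lasting at most $N=4L^2$ rounds. With current prefix $\nu$, it examines each play $X_t$ of the deterministic learner.

- If $\langle X_t,\mathbf 1_{I_\nu}\rangle>L/2$, it sends $G_t=2\cdot\mathbf 1_{I_\nu}$, appends $-$, and ends the stage.
- Otherwise it sends $G_t=-\mathbf 1_{I_\nu}/N$. After $N$ such rounds it appends $+$ and ends the stage.

Compare the learner with $U=\mathbf 1_{A(\omega)}$. In a $+$ stage, the learner's loss is at least $-L/2$ and that of $U$ is $-L$. In a $-$ stage, the learner's loss is at least $-L/2+L$ and that of $U$ is zero. Hence $R(T)\ge L^2/2$.

On the other hand, $s_T\le2\cdot\mathbf 1_{F(\omega)}+N^{-1/2}\mathbf 1$. By (11) and $|A(\omega')|\le L^2$,

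$$W(s_T)\le20L+2L^2N^{-1/2}=21L.$$

This proves the lower bound.

**Theorem 3.** *For all $m,n\ge1$ there is a compact convex $\mathcal X\subset\mathbb R^{m\times n}$ on which every learner, for some sequence of linear losses, has*

$$R(T)\ge\frac{\lfloor m^{1/3}\rfloor}{42}\,W(s_T)>0.$$

### 4.5 Column-wise Guarantees via Matrix Transposition

Transposition preserves Frobenius inner products and exchanges rows with columns. Applying Theorems 1–3 to $\{X^\top:X\in\mathcal X\}$ gives their column-wise forms, with $m$ and $n$ exchanged. These improve Theorem 2 of Zhang, Yu and Zhao (2026) in the same way.

## 5 Related Work

The constant $\sqrt2$ appears in the original AdaGrad analyses and in the treatment of structured preconditioners by Xie et al. (2025). Update (6) is a row-wise form of the scale-free regularized leader of Orabona and Pál (2018), with a different proximal function and analysis. Smaller leading constants are possible when a gradient bound is known and additive terms are allowed, as in Jiang et al. (2026). Theorem 1 concerns bounds that, like (1), have no such terms.

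The closest predecessor of Theorem 1 is Foster et al. (2018). They use a Burkholder function of Osękowski (2005) to obtain the optimal coefficient $2r$ for Euclidean balls of radius $r$, and coordinatewise for cubes. Enclosing an arbitrary set in a ball gives only $\sqrt2D$ uniformly in the dimension, because $r/D$ can approach $1/\sqrt2$. Appendix A follows their value-function approach. Deriving a regularizer from a value function is also central to Srebro et al. (2011) and Gatmiry et al. (2024), who prove optimality up to logarithmic and constant factors, respectively. Inequality (4) uses the variance argument familiar from Jung's theorem.

McMahan and Streeter (2010) compete with the best quadratic regularizer in hindsight on special families of domains. Foster et al. (2017) compete with the empirical Rademacher complexity, losing a factor governed by the UMD constant of the norm. For a general domain, adaptive gradient descent in the diagonal John ellipsoid of $W$ gives regret $O(\sqrt m)\,W(s_T)$. Comparator-adaptive methods applied to each row (Mhammedi & Koolen, 2020; Zhang, Cutkosky & Paschalidis, 2022) lead to width-type leading terms up to logarithms, plus terms that depend on gradient ranges. For example, row-wise clipping in the style of Cutkosky (2019) costs $\sum_iD_ib_{T,i}$, which can equal $mW(b_T)$. The new content of our width bound is the reduction of this cost to $\tilde O(m^{1/3})\,W(b_T)$ on every domain.

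Several tools in Section 4 are classical. The minimax reduction follows Abernethy et al. (2009), and the normalization (7) is that of Lozanovskii (1969). The separation of record jumps is due to Davis (1970), and the hyperbolic cosine argument to Pinelis (1994). The nearly disjoint blocks are in the spirit of Nisan and Wigderson (1994). To our knowledge, Proposition 1, Lemma 2, and the matching lower bounds are new.

## 6 Conclusion

The optimal constant in the row-wise AdaGrad guarantee is $\pi/(2\sqrt2)$, and a regularized leader attains the best row coefficients on every domain. Beyond linear bounds, the best worst-case ratio of regret to width is $m^{1/3+o(1)}$. A single learner combines the two improvements. We have not optimized the numerical constant in the width bound. Closing the $\log^{2/3}m$ gap and finding efficient implementations on general domains remain open.

## Appendix A: From a Regret Guarantee to an Admissible Function

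**Proposition 3.** *Let $c\ge0$. If a single-row learner on $K$ guarantees $R(T)\le c\,s_T$ for all linear losses, then there is an admissible $\phi\le c$ on $K$.*

*Proof.* Let $\sigma(x)=\max_{u\in K}\langle u,x\rangle$. Write $d_t$ for the negative gradients and $w_t$ for the plays. For $s>0$ define

$$V(x,s)=\inf_{\text{learners}}\ \sup_{T\ge0,\ d_1,\dots,d_T}\Big\{\sigma\Big(x+\sum_td_t\Big)-\sum_t\langle w_t,d_t\rangle-c\Big(s^2+\sum_t\|d_t\|^2\Big)^{1/2}\Big\}.$$

This function has four properties.

1. We have $\sigma(x)-cs\le V(x,s)\le\sigma(x)$. The lower bound uses $T=0$. The upper bound uses the assumed learner and subadditivity of $\sigma$.
2. It is convex in $x$, since the expression in braces is jointly convex in $x$ and the learner.
3. We have $V(\theta x,\theta s)=\theta V(x,s)$ for $\theta>0$, by rescaling the learner's inputs.
4. For each $x$ there is $w\in K$ such that, for all $d$,
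$$V\big(x+d,\sqrt{1+\|d\|^2}\big)\le V(x,1)+\langle w,d\rangle.$$

For the last property, take a learner within $\delta$ of the infimum defining $V(x,1)$. Its continuation after $d_1=d$ shows that its first play satisfies the inequality up to $\delta$. Take a limit point of these plays as $\delta\downarrow0$.

Let $\phi$ be the convex conjugate of $V(\cdot,1)$. By property 1, its domain is $K$ and $0\le\phi\le c$ there. By property 2, $\phi^*=V(\cdot,1)$. By property 3, $V(x,s)\ge\langle u,x\rangle-s\phi(u)$ for $u\in K$.

Fix $w_0\in K$ and $x\in\partial\phi(w_0)$, and put

$$\ell(u)=\phi(w_0)+\langle x,u-w_0\rangle=\langle x,u\rangle-V(x,1).$$

Property 4 gives $\ell(u)+\langle u-w,d\rangle\le\sqrt{1+\|d\|^2}\,\phi(u)$ for all $d$. Divide by $\sqrt{1+\|d\|^2}$ and take the supremum over $d$ to obtain

$$\ell(u)_+^2+\|u-w\|^2\le\phi(u)^2.$$

Taking $u=w_0$ forces $w=w_0$, so this is (2). $\square$

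## Appendix B: Proof of the Radius Lower Bound

**Proposition 4.** *If $K$ has circumradius $r$, then every admissible $\phi$ satisfies $\sup_K\phi\ge\pi r/2$.*

*Proof.* Assume $r>0$. Let $o$ minimize $\phi$, and let $y\ne o$ lie in the relative interior of $K$. Put

$$\rho=\|y-o\|,\qquad a=\phi(o),\qquad\psi(t)=\phi\big(o+t(y-o)/\rho\big).$$

By (3), $a\ge\rho$. For $0<t\le\rho$ the argument of $\phi$ lies in the relative interior. Subgradients therefore exist there, and $\psi$ is locally Lipschitz.

Applying (2) with $u=o$ gives $\psi(t)-t\psi'(t)\le\sqrt{a^2-t^2}$ for almost every $t$. Hence

$$\frac d{dt}\frac{\psi(t)-a}t\ge\frac{a-\sqrt{a^2-t^2}}{t^2}=\frac d{dt}\Big(\arcsin\frac ta-\frac{a-\sqrt{a^2-t^2}}t\Big).$$

Integrate from $t_0$ to $\rho$, use $\psi(t_0)\ge a$, and let $t_0\downarrow0$. With $\alpha=\arcsin(\rho/a)$, this yields

$$\phi(y)\ge\sqrt{a^2-\rho^2}+\rho\alpha=\rho(\cot\alpha+\alpha)\ge\frac\pi2\rho.$$

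The last step uses $\tan(\pi/2-\alpha)\ge\pi/2-\alpha$. Since $\sup_y\|y-o\|\ge r$, the claim follows. $\square$

## Appendix C: Proof of Lemma 3

Put $v_t=\mathbb E_{t-1}\|h_t\|^2$ and $S_t=\frac12\sum_{k\le t}(h_k-\mathbb E_{k-1}h_k)$. The increments of $S_t$ have norm at most one, conditional mean zero, and conditional second moment at most $v_t/4$.

The Hessian of $x\mapsto\cosh\|x\|$ has eigenvalues $\cosh\|x\|$ and $\sinh\|x\|/\|x\|\le\cosh\|x\|$. Also, $\cosh(\|x\|+1)\le e\cosh\|x\|$. Taylor's theorem gives

$$\mathbb E_{t-1}\cosh\|S_t\|\le(1+ev_t/8)\cosh\|S_{t-1}\|\le e^{v_t/2}\cosh\|S_{t-1}\|.$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, we also have $\mathbb E_{t-1}e^{-\|h_t\|^2}\le e^{-v_t/2}$. Iterating the two inequalities gives

$$\mathbb E\exp\Big(\|S_T\|-\tfrac12\sum_tv_t\Big)\le2,\qquad\mathbb E\exp\Big(\tfrac12\sum_tv_t-\sum_t\|h_t\|^2\Big)\le1.$$

The geometric mean of these two random variables is $e^{\xi/4}$. Cauchy–Schwarz gives $\mathbb Ee^{\xi/4}\le\sqrt2$. $\square$
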